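# The Regret Region of Multi-agent Piecewise-Stationary Bandits on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regret is unavoidable when $K$ agents play the same piecewise-stationary Bernoulli bandit and observe one another along a graph. For $M$ arms, $N$ well-separated segments and $T$ rounds, Cheng and Maghsudi give the group regret bound $\mathcal O(KNM\log T+K\sqrt{MT\log T})$ on undirected graphs and leave directed graphs open. We prove a lower bound for all agents at once, on every directed graph and under arbitrary messaging, and we match it with a policy that sends no messages. As $T\to\infty$, the optimal group regret is $\frac12c_{N-1}\kappa\sqrt{(M-1)T}$, where $c_n\sim\sqrt{2n}$ is explicit and $\kappa$ is given by a convex program on the graph. For large $N$, the optimal vectors of individual regrets have the form $\sqrt{(M-1)NT/8}\,\big(x_k+1/\sum_{j\in\mathcal A_k}x_j\big)$, where $\boldsymbol x\ge0$ and $\mathcal A_k$ is the set of agents upstream of $k$. They are attained without knowing $N$. The constants are exact in the limit where a new best arm overtakes the old one by a small margin. For arbitrary margins the bounds differ by at most a further factor $\sqrt2$, and we construct directed graphs on which this factor is necessary.

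## I. Introduction

In a multi-armed bandit (MAB) problem, an agent learns about an arm only by playing it. Agents in a network can also learn from the plays they observe, which lets them share the cost of exploration.

When rewards may change abruptly, exploration never ends. An inferior arm can become the best while the arm in use behaves as before, so somebody has to keep checking. One agent pays for each check, and everyone downstream benefits from it. We determine how much checking a network needs, who should do it, and what each agent then loses.

### A. Related Work

Cheng and Maghsudi [1] introduce the multi-agent problem studied here. Their algorithm, RBO-Coop-UCB, combines shared observations, forced exploration, a Bayesian change point detector and a vote on restarts. Its regret bound is linear in $K$ and does not depend on the graph. Reference [1] gives no lower bound and names directed information sharing as future work.

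For one agent, Garivier and Moulines [2] obtain an $\Omega(\sqrt T)$ lower bound by improving a rarely played arm, and [3] obtains $\Omega(\sqrt{NT})$. Our hard instances use the same device. Policies based on change detection achieve $\mathcal O(\sqrt{MNT\log T})$ under spacing assumptions [4]–[6], and [7] extends that approach to richer models. The algorithm in [8] rechecks discarded arms at random times and does not need to know $N$.

In stationary environments, [9] studies agents who observe their neighbors, and [10] bounds individual regret under message passing. Peng [11] considers heterogeneous agents with changing rewards and uses cheap probes followed by confirmation. The lower bounds in [11] cover the costs of confirming and spreading a change. They leave the cost of monitoring unconstrained, and that is the leading cost in our setting. We know of no published result that determines the network's effect on the leading constant, or the region of individual regrets.

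We borrow three tools. Monitoring by short sequential tests separated by idle periods is due to Assaf and Ritov [12], following Assaf [13]. Our analysis of the test uses Kingman's moment argument for queues [14]. The lower bound starts from the data-processing inequality, as in [15].

### B. Our Contribution

- We reduce the network problem to a deterministic one. Every policy induces a *schedule* of monitoring rates whose cost bounds the regret of all agents from below (Theorem 2). Every schedule is realized by a policy without messages (Theorem 1).
- We find the optimal group regret on every directed graph and for every $N$ (Corollary 1). On connected undirected graphs, $K\sqrt{T\log T}$ in [1] improves to $\sqrt{KT}$ for fixed $N$, and no further.
- We find the region of individual regrets for large $N$ and attain all of it without knowing $N$ (Corollary 2). We also find the trade-off between the regret without a change and the regret with one (Corollary 3).
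- We show that the factor $\sqrt2$ between small and arbitrary margins is best possible (Theorem 3).

Section II sets up the problem and Section III describes the policy. Section IV states the results, Section V evaluates them on specific networks, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

There are $K$ agents, $M\ge2$ arms and $T$ rounds. In round $t$, agent $k$ plays arm $I_t^k$ and receives $X_t^{k,I_t^k}$. The variables $X_t^{k,m}$ are independent and Bernoulli with means $\mu_t^m$ fixed in advance. With $\mu_t^*=\max_m\mu_t^m$, the individual and group regrets are

$$R_T^k=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu_t^{I_t^k}\big),\qquad R_T=\sum_{k=1}^KR_T^k .$$

An edge $j\to k$ of the directed graph $\mathcal G$ means that $k$ sees the arm and reward of $j$ after each round. Undirected graphs are the symmetric case. The set $\mathcal N_k$ consists of $k$ and the agents it observes. The *upstream set* $\mathcal A_k$ consists of $k$ and all agents with a directed path to $k$.

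In the lower bounds, $I_t^k$ may be any function of a shared random seed and all earlier arms and rewards of the agents in $\mathcal A_k$. This covers arbitrary messages along edges. The policy may also know the graph and all parameters below. Our own policy uses only private coins and the arms and rewards of $\mathcal N_k$.

Fix sequences $\Delta_T$ and $L_T$ such that

$$\Delta_T\to0,\qquad T^{1/8}\Delta_T\to\infty,\qquad \sqrt T\log^2T/\Delta_T\le L_T=o(T).$$

**Assumption 1 (Separated instances).** For $\beta\in(0,1]$, the class $\mathcal I_T(N,\beta)$ consists of the mean sequences with the following properties.

1. There are at most $N$ stationary segments, each of length at least $L_T$.
2. In every segment, the best arm leads all others by at least $\Delta_T$.
3. At a change point, the mean of the previous best arm stays the same or moves by at least $\Delta_T$.
4. After a change point, the previous best arm is within $\beta$ of the new best arm.

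The margin $\beta=1$ imposes no restriction. Since $\Delta_T\to0$, the class covers the fixed gaps of [1]. Taking $\Delta_T=1/\log T$ gives the spacing required there, up to logarithmic factors.

A change point is *relevant* if the best arm or its mean changes there. We write $R_T^*(N,\beta)$ for the minimax group regret over $\mathcal I_T(N,\beta)$. Limits are taken as $T\to\infty$ with $\mathcal G,M,N,\beta$ fixed.

## III. The Probe-Coop Algorithm

**Notations.** For a vector $\boldsymbol x$ indexed by agents, $x(\mathcal A)=\sum_{j\in\mathcal A}x_j$. We write $\boldsymbol u_{1:i}=(u_1,\dots,u_i)$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

| Notation | Meaning |
|---|---|
| $B_T=\frac12\sqrt{(M-1)T}$ | Unit of regret |
| $\rho=\sqrt{\min\{2,1+4\beta\}}$ | Margin factor, which tends to $1$ as $\beta\to0$ |
| $\gamma=T^{-1/8}$ | Estimation accuracy |
| $w=\lceil2\gamma^{-2}\log T\rceil$, $\ \ell=Mw$ | Block length and slot length |
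| $\mathcal U_n=\{0\le u_1\le\dots\le u_n\le1\}$ | Rescaled change times |

### A. The Probe

A probe tests whether an arm's mean exceeds a threshold $\theta>0$.

**Definition 1 (Probe).** Start with $Z=0$. Play the arm, receive $X$, and set $Y=Z+X-\theta$. If $Y\ge0$, continue with $Z=Y$. If $Y<0$, stop with probability $|Y|/\theta$, and otherwise continue with $Z=0$.

### B. Probe-Coop Decision-Making Policy

**Definition 2 (Schedule).** A schedule $\lambda$ is a family of continuous functions $\lambda_n^k:\mathcal U_{n+1}\to(0,\infty)$, one for each agent $k$ and each $n\ge0$. Its cost to agent $k$ at $\boldsymbol u\in\mathcal U_n$ is

$$F^k(\lambda,\boldsymbol u)=\sum_{i=0}^n\int_{u_i}^{u_{i+1}}\lambda_i^k(\boldsymbol u_{1:i},v)\,dv+\sum_{i=1}^n\frac1{2\sum_{j\in\mathcal A_k}\lambda_{i-1}^j(\boldsymbol u_{1:i})},\tag{1}$$

where $u_0=0$ and $u_{n+1}=1$.

The value $\lambda_i^k(\boldsymbol u_{1:i},v)$ is the monitoring rate of $k$ at time $vT$, after changes at times $\boldsymbol u_{1:i}T$. The first sum in (1) is the agent's own effort. The second is its loss from detection delay, which depends on the total effort upstream.

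**Algorithm 1 (Probe-Coop, agent $k$).** Divide time into slots of $\ell$ rounds, and each slot into blocks $1,\dots,M$ of $w$ rounds. The first slot and each slot following a restart are used for calibration. All other slots are used for monitoring.

1. *Calibration.* Play arm $m$ throughout block $m$, for every $m$. The arm with the largest average $\hat\mu$ becomes the *incumbent*. Set $\theta=\hat\mu+2\gamma$.
2. *Monitoring.* Suppose the slot starts in round $t$ and the agent has restarted in rounds $\tau_1,\dots,\tau_n$. Make a *sweep* with probability
$$\min\Big\{1,\ \frac{\rho\,\ell}{4\theta B_T}\,\lambda_n^k\Big(\frac{\tau_1}T,\dots,\frac{\tau_n}T,\frac tT\Big)\Big\}.\tag{2}$$
In a sweep, probe each non-incumbent arm $m$ from the start of block $m$ until the probe stops or the block ends. In all other rounds, play the incumbent.
3. *Restart.* At the end of a monitoring slot, examine every pair $(j,m)$ such that $j\in\mathcal N_k$ played arm $m$ throughout block $m$. Restart if one of these block averages exceeds $\theta$, or if one for the incumbent is below $\theta-4\gamma$.

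**Remark 1.** No restart signal is sent. An agent that restarts plays every arm for a full block, which gives its observers the evidence they need.

## IV. Performance Analysis

**Lemma 1 (Cost and power of a probe).**

(a) If a probe is cut off after a fixed number of plays and the arm has mean $a_t$ in round $t$, then $\mathbb E\sum_t(\theta-a_t)\le\theta$. The sum is over the rounds of the probe.

(b) If the arm has constant mean $\theta+g$ with $g>0$, the probe never stops with probability at least $8g\theta/\min\{2,1+4g\}$.

*Proof:* See Appendix A.

**Theorem 1 (Upper bound).** Fix a schedule $\lambda$. Uniformly over $\mathcal I_T(N,\beta)$, Algorithm 1 satisfies

$$R_T^k\le\big(\rho F^k(\lambda,\boldsymbol u)+o(1)\big)B_T\qquad\text{for all }k,$$

where $\boldsymbol uT$ lists the relevant change points of the instance.

*Proof:* See Appendix B.

**Theorem 2 (Lower bound).** Fix $\varepsilon\in(0,1)$ and let $T$ be large enough. For every $n<N$ and $\boldsymbol u\in\mathcal U_n$, there is a distribution $\Pi_{\boldsymbol u}$ on instances in $\mathcal I_T(N,\beta)$ with $n$ change points, the $i$-th within $\varepsilon T$ of $u_iT$, such that the following holds. For every policy there is a schedule $\lambda$ with

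$$\mathbb E_{\Pi_{\boldsymbol u}}R_T^k\ge\big((1-\varepsilon)F^k(\lambda,\boldsymbol u)-\varepsilon\big)B_T\qquad\text{for all }k\text{ and all such }\boldsymbol u .$$

*Proof:* See Appendix C.

**Remark 2.** One schedule serves all agents and all patterns of changes. Suppose a policy meets several worst-case guarantees, for different agents, weighted groups or numbers of changes below $N$. Then Algorithm 1 meets all of them together, up to the factor $\rho$ and an arbitrarily small multiple of $B_T$.

It remains to optimize (1). Define

$$\mathcal R(\mathcal G)=\Big\{\boldsymbol r\in\mathbb R^K:\ \exists\,\boldsymbol x\ge0\ \ \forall k,\ \ r^k\ge x_k+\frac1{x(\mathcal A_k)}\Big\},\qquad \kappa^2=\min_{\boldsymbol x\ge0,\ \sum_kx_k=1}\ \sum_{k=1}^K\frac1{x(\mathcal A_k)} .$$

For weights $\boldsymbol\alpha\ge0$, let $\kappa_{\boldsymbol\alpha}=\frac12\inf_{\boldsymbol r\in\mathcal R(\mathcal G)}\langle\boldsymbol\alpha,\boldsymbol r\rangle$. Optimizing the scale of $\boldsymbol x$ gives

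$$\kappa_{\boldsymbol\alpha}^2=\inf_{\boldsymbol x>0}\Big(\sum_k\alpha_kx_k\Big)\Big(\sum_k\frac{\alpha_k}{x(\mathcal A_k)}\Big),\tag{3}$$

so unit weights give $\kappa$.

Let $c_0=0$, and let $c_n>0$ solve $c_n(c_n-c_{n-1})=1$. Thus $c_1=1$ and $c_2=(1+\sqrt5)/2$. The identity $c_n^2-c_{n-1}^2=2-c_n^{-2}$ gives $c_n^2\ge n$, and then $2n-1-\log n\le c_n^2\le2n$ for $n\ge1$.

**Lemma 2 (Optimal schedules).**

(a) For every schedule and every $\boldsymbol\alpha\ge0$, some $\boldsymbol u\in\mathcal U_{N-1}$ has $\sum_k\alpha_kF^k(\lambda,\boldsymbol u)\ge c_{N-1}\kappa_{\boldsymbol\alpha}$.

(b) For every $\varepsilon>0$, some schedule has $\sum_kF^k(\lambda,\boldsymbol u)\le c_{N-1}\kappa+\varepsilon$ for all $n<N$ and $\boldsymbol u\in\mathcal U_n$.

(c) For every $\boldsymbol r\in\mathcal R(\mathcal G)$ and $\varepsilon>0$, there are a schedule and a constant $C$ with $F^k(\lambda,\boldsymbol u)\le(1+\varepsilon)\sqrt{n/2}\,r^k+C$ for all $k$, $n$ and $\boldsymbol u\in\mathcal U_n$.

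*Proof:* See Appendix D.

**Corollary 1 (Group regret).** On every directed graph,

$$c_{N-1}\kappa\le\liminf_{T\to\infty}\frac{R_T^*(N,\beta)}{B_T}\le\limsup_{T\to\infty}\frac{R_T^*(N,\beta)}{B_T}\le\rho\,c_{N-1}\kappa .$$

**Corollary 2 (Individual regrets).**

(a) Let $N\ge2$. If a policy guarantees $R_T^k\le(\frac12c_{N-1}r^k+o(1))B_T$ on $\mathcal I_T(N,\beta)$ for all $k$, then $\boldsymbol r\in\mathcal R(\mathcal G)$.

(b) For every $\boldsymbol r\in\mathcal R(\mathcal G)$ and $\varepsilon>0$, there are a schedule and a constant $C$, both independent of $N$, such that Algorithm 1 guarantees
$$R_T^k\le\rho\big((1+\varepsilon)\sqrt{N/2}\,r^k+C+o(1)\big)B_T$$
on $\mathcal I_T(N,\beta)$ for all $k$ and every $N$.

Since $\frac12c_{N-1}\sim\sqrt{N/2}$, the two parts meet as $N\to\infty$ and $\beta\to0$.

**Corollary 3 (No change versus one change).** Let $0<r_0\le r_1$. If a policy has group regret at most $(r_0+o(1))B_T$ on $\mathcal I_T(1,\beta)$ and at most $(r_1+o(1))B_T$ on $\mathcal I_T(2,\beta)$, then

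$$r_0(2r_1-r_0)\ge\kappa^2 .$$

Whenever this inequality is strict, Algorithm 1 attains the pair $(\rho r_0,\rho r_1)$.

*Proof of Corollaries 1–3:* See Appendix E.

**Theorem 3 (The factor $\sqrt2$ is necessary).** For every $\varepsilon>0$, there is a directed graph on which $\liminf_TR_T^*(2,1)/B_T\ge(\sqrt2-\varepsilon)\,c_1\kappa$.

*Proof:* See Appendix F.

**Remark 3.** Theorem 1 of [1] has no term for the rounds between a change and its detection. Read literally, it would give regret $\mathcal O(T^{1/3})$ for exploration probability $T^{-2/3}$ and long segments, which Corollary 1 rules out. Our comparisons are with the bound quoted in the abstract, for fixed $N$.

## V. Examples

We report no simulations, and instead evaluate the bounds on three kinds of network.

### A. Undirected Networks

If the components have sizes $K_1,K_2,\dots$, the Cauchy–Schwarz inequality gives $\kappa=\sum_i\sqrt{K_i}$. On a connected graph with $N\ge2$, Corollary 1 therefore gives, for all margins,

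$$R_T^*\le(1+o(1))\sqrt{K(M-1)(N-1)T}.$$

Equal efforts $x_k=1/\sqrt K$ are optimal, and every agent gains a factor $\sqrt K$ over learning alone.

### B. Networks with Several Sources

Suppose $\sigma$ strongly connected components have no incoming edge. Then

$$\sigma^2+K-\sigma\le\kappa^2\le\sigma K .$$

To see this, pick one agent in each such component. Their upstream sets are disjoint, so they contribute at least $\sigma^2$, and every other agent contributes at least $1$. Giving each chosen agent effort $1/\sigma$ proves the upper bound.

Thus the linear dependence on $K$ in [1] is necessary exactly when $\sigma$ is proportional to $K$. The lower value is attained when $\sigma$ single-agent sources are observed by all remaining agents. The upper value is attained by $\sigma$ disjoint stars of equal size.

### C. A Directed Star

Let one agent be observed by $K-1$ followers, with no other edges. The minimal points of $\mathcal R(\mathcal G)$ are

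$$(x+1/x,\ 1/x,\ \dots,\ 1/x),\qquad x\ge1,$$

whereas an isolated agent has value $2$. The group optimum is $x=\sqrt K$, with total $2\sqrt K$. It makes the center worse off than it would be alone, by a factor of about $\sqrt K/2$. If the center must do as well as it would alone, the total is $K+1$, compared with $2K$ for isolated agents.

## VI. Conclusion

To leading order, each agent pays its own monitoring effort plus the reciprocal of the effort upstream of it. This determines the optimal group regret and the region of individual regrets on every directed graph.

Our results are asymptotic in $T$ and assume separated instances, so distances in the graph enter only the lower-order terms. For a given graph and large margins, the constant is determined only up to the factor $\rho\le\sqrt2$. Its exact value remains open.

## Appendix

### A. Proof of Lemma 1

(a) Set $Z=-\theta$ when the probe stops. The randomization in Definition 1 then preserves the mean of $Y$, so $Z+\sum_t(\theta-a_t)$ is a martingale started at zero. Since $Z\ge-\theta$, optional stopping gives the claim.

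(b) Let $b=\theta+g$, and let $\pi$ be the probability of never stopping. Resume the probe from $Z=0$ after each stop, so that $Z_t=(Z_{t-1}+X_t-\theta)^+$. The negative parts of the successive values of $Y$ add up to

$$W=\sup_{t\ge0}\sum_{i\le t}(\theta-X_i),$$

which has finite moments because the increments are bounded with negative mean. The expected number of stops is $\mathbb EW/\theta$. By renewal it also equals $1/\pi-1$. Hence $\theta/\pi=\theta+\mathbb EW$.

Let $\xi=\theta-X$ be an independent increment and $I=(W+\xi)^-$. The variable $(W+\xi)^+$ has the law of $W$. Comparing first and second moments gives

$$\mathbb EI=g,\qquad 2g\,\mathbb EW=\mathbb E\xi^2-\mathbb EI^2 .$$

Here $\mathbb E\xi^2=b(1-b)+g^2$. Since $I>0$ requires $X=1$, Cauchy–Schwarz gives $\mathbb EI^2\ge g^2/b$. Therefore

$$\frac{2g\theta}\pi\le b-\theta^2-\frac{g^2}b=2\theta-\theta^2-\frac{\theta^2}b .$$

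The middle expression is at most $g+\theta(1-\theta)\le g+\frac14$. The last is at most $2\theta(1-\theta)\le\frac12$. ∎

### B. Proof of Theorem 1

Take $T$ large, so that $\Delta_T>4\gamma$. All error terms below are uniform over the class. Since $\theta\ge2\gamma$ and $\ell=\mathcal O(T^{1/4}\log T)$, the second entry of the minimum in (2) is $o(1)$ for any agent with fewer than $N$ restarts.

Let $\nu_1<\dots<\nu_n$ be the relevant change points, with $\nu_0=1$ and $\nu_{n+1}=T+1$. In *epoch* $i$, the interval $[\nu_i,\nu_{i+1})$, the best arm $m_i$ and its mean $b_i$ are constant. Call $\nu_i$ *visible* if the mean of $m_{i-1}$ changes there, and *hidden* otherwise. At a hidden change, $g_i=b_i-b_{i-1}\in[\Delta_T,\beta]$.

An agent is *$i$-settled* at the start of a slot if:

- it is about to monitor, with incumbent $m_i$ and $b_i+\gamma\le\theta\le b_i+3\gamma$;
- it has restarted exactly $i$ times, the $h$-th time in $[\nu_h,\nu_h+L_T]$.

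An agent loses this property only by restarting.

*Step 1: the restart rule.* Let $\mathcal H$ be the event that, for every agent $j$, slot and arm $m$, the average of $X_t^{j,m}-\mu_t^m$ over block $m$ lies in $[-\gamma,\gamma]$. Hoeffding's inequality gives $\mathbb P(\mathcal H^c)\le2KT^{-3}$. Three facts hold on $\mathcal H$.

(i) An $i$-settled agent does not restart after a slot contained in epoch $i$. Indeed, all examined averages are at most $b_i+\gamma\le\theta$, and those of the incumbent are at least $b_i-\gamma\ge\theta-4\gamma$.

(ii) A calibration inside $[\nu_i,\nu_i+L_T)$ yields the incumbent $m_i$ and $\theta\in[b_i+\gamma,b_i+3\gamma]$.

(iii) Let $k$ be $(i-1)$-settled at the start of a slot inside $[\nu_i,\nu_i+L_T)$. If $\nu_i$ is visible, $k$ restarts after this slot, because its own incumbent average differs from $b_{i-1}$ by more than $3\gamma$. If $\nu_i$ is hidden, $k$ restarts provided some $j\in\mathcal N_k$ plays $m_i$ throughout block $m_i$, because that average exceeds $b_{i-1}+3\gamma$.

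*Step 2: detecting a hidden change.* Fix $k$ and a hidden $\nu_i$. Number the slots so that slot $0$ contains $\nu_i$. Call a slot *quiet* if all agents of $\mathcal A_k$ are $(i-1)$-settled at its start and none of them plays $m_i$ throughout block $m_i$. Let $\zeta_i^k$ be the number of consecutive quiet slots starting from slot $1$, capped at $\bar\zeta=\lfloor L_T/(4\ell)\rfloor$.

Condition on the past at the start of one of the slots $1,\dots,\bar\zeta$, and suppose all of $\mathcal A_k$ is $(i-1)$-settled. Each $j\in\mathcal A_k$ has $b_i-\theta\in[g_i-3\gamma,g_i]$. By uniform continuity, its rate is $\lambda_{i-1}^j(\boldsymbol u_{1:i})+o(1)$. By (2) and Lemma 1(b), it plays $m_i$ throughout block $m_i$ with probability at least

$$(1-o(1))\,\frac{2g_i\ell\,\lambda_{i-1}^j(\boldsymbol u_{1:i})}{\rho B_T}.$$

These events are independent across agents, and the displayed quantities tend to zero. So the slot is quiet with conditional probability at most $1-z_i$, where

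$$z_i=(1-o(1))\frac{2g_i\ell\Lambda_i}{\rho B_T},\qquad\Lambda_i=\sum_{j\in\mathcal A_k}\lambda_{i-1}^j(\boldsymbol u_{1:i}).$$

It follows that

$$\mathbb E\zeta_i^k\le1/z_i,\qquad \mathbb P(\zeta_i^k=\bar\zeta)\le e^{-z_i\bar\zeta}=e^{-\Omega(\log^2T)}.\tag{4}$$

For a visible change, number the slots in the same way and put $\zeta_i^k=0$.

*Step 3: propagation.* Let $\mathcal C$ be the event that $\mathcal H$ holds and all $\zeta_i^k<\bar\zeta$. Then $\mathbb P(\mathcal C^c)=o(1/T)$. On $\mathcal C$, all agents are $0$-settled after the first slot.

Suppose inductively that all agents become $(i-1)$-settled during epoch $i-1$. By (i), they still are at the start of the slot containing $\nu_i$. If $\nu_i$ is visible, (iii) shows that all restart by the end of slot $1$.

If $\nu_i$ is hidden, slot $\zeta_i^k+1$ is not quiet, so some agent of $\mathcal A_k$ has restarted by its end. That agent's calibration plays $m_i$ throughout block $m_i$. By (iii), each of its observers restarts at most one slot after it does. Following a directed path, $k$ restarts by the end of slot $\zeta_i^k+K$.

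All of this happens inside $[\nu_i,\nu_i+L_T)$. By (ii) and (i), agent $k$ is $i$-settled from slot $\zeta_i^k+K+2$ until the epoch ends. This completes the induction.

*Step 4: regret.* Call a slot *ordinary* if it lies inside some epoch $i$ and $k$ is $i$-settled at its start. Call slot $h\in\{1,\dots,\bar\zeta\}$ after a hidden $\nu_i$ *waiting* if slots $1,\dots,h-1$ were quiet and $k$ is $(i-1)$-settled at its start. Both properties are determined by the past.

On $\mathcal C$, all but $\mathcal O(1)$ slots are ordinary or waiting. Regret is nonnegative in every round. Hence $R_T^k$ is at most the expected regret in ordinary and waiting slots plus $\mathcal O(\ell)+T\,\mathbb P(\mathcal C^c)=o(B_T)$.

In both kinds of slot, $\theta$ is at least the incumbent's mean. By Lemma 1(a), a sweep loses at most $(M-1)\theta$ in expectation relative to the incumbent. By (2) and $(M-1)T=4B_T^2$, this amounts to at most $\rho\lambda\ell B_T/T$ per slot, where $\lambda$ is the current rate.

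The ordinary slots therefore contribute at most $\rho B_T$ times the first sum in (1), plus $o(B_T)$. A waiting slot costs at most $g_i\ell+\mathcal O(\ell/\sqrt T)=(1+o(1))g_i\ell$ in conditional expectation. There are at most $\zeta_i^k+1$ of them after $\nu_i$. By (4), they contribute at most $\rho B_T/(2\Lambda_i)+o(B_T)$. ∎

### C. Proof of Theorem 2

We need a change-of-measure bound that loses no constant factor on rare events.

**Lemma 3.** For probability measures $P,P'$ and an event $E$,
$$P'(E^c)\ge e^{-\mathrm{KL}(P\|P')}-3\sqrt{P(E)}.$$

*Proof:* Let $x=P(E)$ and $y=P'(E^c)$, and let $H$ be the binary entropy. Data processing gives $\mathrm{KL}\ge(1-x)\log(1/y)-H(x)$. With the weighted AM–GM inequality,

$$e^{-\mathrm{KL}}-H(x)\le e^{-\mathrm{KL}-H(x)}\le y^{1-x}\le y+x .$$

Finally, $H(x)\le x\log(1/x)+x\le2\sqrt x$. ∎

*Step 1: the instances.* Fix a small $\eta\in(0,1)$ and an integer $Q\ge N/\eta^2$. Put $J=Q+N$ and $S=\lceil T^{3/5}\rceil$. Choose $\delta>0$ so that $2^N\delta\le\min\{\beta,\frac14\}$ and $\mathrm{kl}(a,a')\le2(1+\eta)(a-a')^2$ whenever $a,a'$ are within $2^N\delta$ of $\frac12$.

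Take consecutive cells $0,\dots,J-1$ of $\lfloor T/J\rfloor$ rounds each. A round is *admissible* if it is at least $L_T+S$ away from both ends of its cell. Each cell has $D=(1-o(1))T/J$ admissible rounds.

A *pattern* is a sequence of cells $\boldsymbol h=(h_1<\dots<h_n)$ with $n<N$. It defines a random instance $\mu(\boldsymbol h)$ as follows. Initially, arm 1 has mean $\frac12$ and the others have mean $\frac12-\delta$. In each cell $h_i$, independently choose a uniform admissible round $\nu$ and a uniform suboptimal arm $m$. If the best mean is $b$ and arm $m$ has mean $b-d$, raise it to $b+d$ from round $\nu$ on.

All gaps remain at least $\delta$, and each change at most doubles the largest gap. So all means stay within $2^N\delta$ of $\frac12$, and $\mu(\boldsymbol h)\in\mathcal I_T(N,\beta)$ for large $T$.

*Step 2: little monitoring forces a long delay.*

**Lemma 4.** Fix $Y>0$. Let $(\boldsymbol h,h)$ be a pattern. Suppose that under $\mu(\boldsymbol h)$ the agents of $\mathcal A_k$ have total expected regret at most $YB_T/J$ in cell $h$. Then, uniformly over policies, the expected regret of $k$ in cell $h$ under $\mu(\boldsymbol h,h)$ is at least

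$$\frac{(1-o(1))B_T}{2(1+\eta)Y}.$$

*Proof:* Fix a realization of $\mu(\boldsymbol h)$, and let $P$ be the law of the play under it. Fix a suboptimal arm $m$ with gap $d$ in cell $h$. Let $zD$ be the expected regret that $\mathcal A_k$ incurs on arm $m$ in that cell. Let $P_\nu$ be the law when $m$ is raised in round $\nu$. For $0\le s<S$, let $n(\nu,s)$ be the expected number of plays of $m$ by $\mathcal A_k$ in $[\nu,\nu+s)$ under $P$.

For $j\in\mathcal A_k$ we have $\mathcal A_j\subseteq\mathcal A_k$. So the seed and the history of $\mathcal A_k$ determine the next actions of all these agents. By the chain rule, the divergence from $P$ to $P_\nu$ on this information before round $\nu+s$ is at most $8(1+\eta)d^2n(\nu,s)$. Lemma 3 gives

$$P_\nu(I_{\nu+s}^k\ne m)\ge e^{-8(1+\eta)d^2n(\nu,s)}-3\sqrt{P(I_{\nu+s}^k=m)} .$$

Averaged over admissible $\nu$, the quantity $n(\nu,s)$ is at most $sz/d$, and the probability under the root is at most $z/d$. After the change, every arm other than $m$ has gap at least $d\in[\delta,1]$. By Jensen's inequality, the average regret of $k$ in $[\nu,\nu+S)$ is at least

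$$d\sum_{s=0}^{S-1}e^{-8(1+\eta)dsz}-3S\sqrt z\ \ge\ \Phi(z):=\int_0^{\delta S}e^{-8(1+\eta)zx}\,dx-3S\sqrt z .$$

The function $\Phi$ is convex and decreasing, and does not depend on $d$. Over the choice of $m$ and the realization of $\mu(\boldsymbol h)$, the mean of $z$ is at most

$$\bar z=\frac{YB_T}{J(M-1)D}=(1+o(1))\frac Y{4B_T}.$$

The regret is thus at least $\Phi(\bar z)$. The claim follows because $S\bar z\to\infty$ and $S\sqrt{\bar z}=o(B_T)$. ∎

*Step 3: reading rates off the policy.* For a pattern $\boldsymbol h$ and a later cell $h$, write the expected regret of agent $j$ in cell $h$ under $\mu(\boldsymbol h)$ as $y^j(\boldsymbol h,h)B_T/J$. Put

$$\hat y^j=\min\{1/\eta,\ \eta\lfloor y^j/\eta\rfloor+\eta\}.$$

These numbers take finitely many values in $[\eta,1/\eta]$ and satisfy $\hat y^j\le y^j+\eta$. Moreover, $\hat y^j\ge y^j$ unless $\hat y^j=1/\eta$.

Now fix a pattern $\boldsymbol h$. Abbreviate $\hat y_h^j=\hat y^j(\boldsymbol h_{<h},h)$, where $\boldsymbol h_{<h}$ is the part of the pattern before cell $h$. Let $Y_h=\sum_{j\in\mathcal A_k}\hat y_h^j$. The regret in a cell does not depend on later changes.

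In a cell $h\notin\boldsymbol h$, agent $k$ has expected regret at least $(\hat y_h^k-\eta)B_T/J$. In a cell $h\in\boldsymbol h$, it has at least $\big(\frac1{2(1+\eta)Y_h}-\eta\big)B_T$ for large $T$. The latter is trivial if $\hat y_h^j=1/\eta$ for some $j\in\mathcal A_k$, and otherwise follows from Lemma 4 with $Y=Y_h$. Summing over cells,

$$\frac{\mathbb E_{\mu(\boldsymbol h)}R_T^k}{B_T}\ge\frac1J\sum_{h\notin\boldsymbol h}\hat y_h^k+\frac1{1+\eta}\sum_{h\in\boldsymbol h}\frac1{2Y_h}-N\eta .\tag{5}$$

*Step 4: a continuous schedule.* For $\omega\in[0,1)$ and $0\le i<N$, map time $v\in[0,1]$ to the cell $\phi_i(v)=\lfloor Qv+\omega\rfloor+i$. To $\boldsymbol u\in\mathcal U_n$ associate the pattern $h_i=\phi_{i-1}(u_i)$, which is strictly increasing. Define

$$\lambda_i^{k,\omega}(\boldsymbol u_{1:i},v)=\hat y^k\big(\boldsymbol h_{1:i},\phi_i(v)\big).$$

For these rates, the second sum in (1) equals $\sum_{h\in\boldsymbol h}1/(2Y_h)$.

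As $v$ runs over $[u_i,u_{i+1}]$, the cell $\phi_i(v)$ stays in $(h_i,h_{i+1}]$, where $h_0=-1$ and $h_{n+1}=J-1$. Each cell is visited for time at most $1/Q$. The first sum in (1) is therefore at most $Q^{-1}\sum_{h\notin\boldsymbol h}\hat y_h^k+N/(Q\eta)$. Since $J/Q\le1+\eta$ and $N/(Q\eta)\le\eta$, inequality (5) gives

$$F^k(\lambda^\omega,\boldsymbol u)\le(1+\eta)\Big(\frac{\mathbb E_{\mu(\boldsymbol h)}R_T^k}{B_T}+N\eta\Big)+\eta .\tag{6}$$

Let $\lambda_i^k=\int_0^1\lambda_i^{k,\omega}d\omega$ for $i<N$, and $\lambda_i^k=1$ for $i\ge N$. Moving one argument by $x$ alters its floor for a set of $\omega$ of measure at most $Q|x|$. So $\lambda$ is continuous, and it is a schedule. The cost (1) is convex in the rates, whence $F^k(\lambda,\boldsymbol u)\le\int_0^1F^k(\lambda^\omega,\boldsymbol u)\,d\omega$.

Let $\Pi_{\boldsymbol u}$ be the law of $\mu(\boldsymbol h)$ when $\omega$ is uniform. It does not depend on the policy, and its change points satisfy $|\nu_i/T-u_i|\le(N+2)/J+o(1)$. Average (6) over $\omega$ and take $\eta$ small in terms of $\varepsilon$ and $N$. ∎

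### D. Proof of Lemma 2

Write $F(f,\boldsymbol u)$ for the cost (1) of a schedule $f$ for a single agent.

(a) We may assume $\kappa_{\boldsymbol\alpha}>0$. Put $f=\sum_k\alpha_k\lambda^k/\kappa_{\boldsymbol\alpha}$. By (3), $\sum_k\alpha_kF^k(\lambda,\boldsymbol u)\ge\kappa_{\boldsymbol\alpha}F(f,\boldsymbol u)$.

We show by induction that, from any history at time $v<1$, placing $n$ more changes can force a further cost of at least $c_n\sqrt{1-v}$. This is clear for $n=0$. For $n\ge1$, place the next change at the first $t\in[v,1)$ at which the rate is at most $c_n/(2\sqrt{1-t})$. Such a time exists because the rate is continuous and bounded. The further cost is at least

$$c_n\big(\sqrt{1-v}-\sqrt{1-t}\big)+\frac{\sqrt{1-t}}{c_n}+c_{n-1}\sqrt{1-t}=c_n\sqrt{1-v}.$$

(b) For any $\kappa'>\kappa$, formula (3) and rescaling give $\boldsymbol x>0$ with $\sum_kx_k=\sum_k1/x(\mathcal A_k)\le\kappa'$. The schedule $\lambda^k=x_kf$ then satisfies

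$$\sum_kF^k(\lambda,\boldsymbol u)\le\kappa'F(f,\boldsymbol u).\tag{7}$$

After $i$ changes, put $n=(N-1-i)^+$ and use $f=\eta+c_n/(2\sqrt{1+\eta-v})$. The potential $c_n\sqrt{1+\eta-v}$ decreases at rate $f-\eta$. At each of the first $N-1$ changes, it drops by $\sqrt{1+\eta-v}/c_n\ge1/(2f)$. Hence $F(f,\boldsymbol u)\le c_{N-1}\sqrt{1+\eta}+\eta$. Take $\eta$ and $\kappa'-\kappa$ small.

(c) Agents bear the two sums in (1) in different proportions, so we must control each sum separately. Fix $\eta\in(0,1)$. Let $f$ start at $1$, follow $f'=-\eta f^2$ between changes, and increase by $\eta/2$ at each change. This rule does not involve $N$ and is continuous in the change times.

The total decrease of $f$ is $\eta\int_0^1f^2\le1+n\eta/2$. By Cauchy–Schwarz,

$$E:=\int_0^1f\le\sqrt{n/2+1/\eta}.$$

Let $z_i$ be the value of $1/(2f)$ just before the $i$-th change. Since $1/f$ grows at rate $\eta$ and only jumps down, $z_i\le1$. The final value of $f$ is at most $1+n$, and its logarithm is $-\eta E+\sum_i\log(1+\eta z_i)$. Using $\log(1+\eta z_i)\ge\eta z_i/(1+\eta)$,

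$$\sum_iz_i\le(1+\eta)\big(E+\eta^{-1}\log(1+n)\big).$$

Let $\boldsymbol x$ witness $\boldsymbol r\in\mathcal R(\mathcal G)$, and put $\lambda^k=(x_k+\eta)f$. Then $F^k\le(x_k+\eta)E+\sum_iz_i/x(\mathcal A_k)$. Since $r^k>0$ and $\log(1+n)=o(\sqrt n)$, the claim follows for small $\eta$. ∎

### E. Proofs of Corollaries 1–3

Corollary 1 follows from Theorem 2 with Lemma 2(a), and from Theorem 1 with Lemma 2(b). Corollary 2(b) follows from Theorem 1 with Lemma 2(c).

For Corollary 2(a), Theorem 2 and Lemma 2(a) give $\langle\boldsymbol\alpha,\boldsymbol r\rangle\ge2\kappa_{\boldsymbol\alpha}$ for all $\boldsymbol\alpha\ge0$. The set $\mathcal R(\mathcal G)$ is convex and upward closed. It is also closed, because any witness satisfies $0\le\boldsymbol x\le\boldsymbol r$. A point outside it would be strictly separated from it by some $\boldsymbol\alpha\ge0$, a contradiction.

For Corollary 3, Theorem 2 gives a schedule with total costs at most $r_0+\varepsilon$ without a change and $r_1+\varepsilon$ with one, for any $\varepsilon>0$. Put $f=\sum_k\lambda_0^k$ and $E(t)=\int_0^tf$. A change at $t$, together with (3), gives

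$$2f(t)\big(r_1+\varepsilon-E(t)\big)\ge\kappa^2 .$$

Integration yields $E(1)\big(2(r_1+\varepsilon)-E(1)\big)\ge\kappa^2$. The left side is increasing in $E(1)$ on $[0,r_1+\varepsilon]$, and $E(1)\le r_0+\varepsilon$. Let $\varepsilon\to0$.

If the inequality is strict, there are $\kappa'>\kappa$ and $a>1$ with $\kappa'a<r_1$ and $\kappa'(a-\sqrt{a^2-1})<r_0$. Use the rate $f=1/(2\sqrt{a^2-v})$ before the first change and a small rate $\eta$ afterwards. Its cost is $a-\sqrt{a^2-1}$ without a change and at most $a+\eta$ with one. Apply (7) and Theorem 1. ∎

### F. Proof of Theorem 3

*The graph.* Let $q\ge2$ and $\sigma=q^4$. Take $\sigma$ sources that observe nobody. For each of the $\sigma^q$ ordered $q$-tuples of sources, add a follower who observes the sources in that tuple. At most a fraction $q^2/\sigma$ of the tuples have a repeated entry. Giving each source effort $1/\sigma$ shows that

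$$\kappa^2\le\sigma^2+\sigma^{q+1}\Big(\frac1q+\frac{q^2}\sigma\Big)\le\frac{(q+1)(q+2)}{q^2}\,\Gamma,\qquad\Gamma:=\frac{\sigma^{q+1}}{q+1}.\tag{8}$$

*The instances.* In the base instance, arm 1 has mean $\frac12$ and the others have mean $0$. In an alternative, one arm $m\ne1$ has mean $1$ from round $\nu$ on. Use the cells, the admissible rounds and the numbers $S,D$ of Appendix C, now with any fixed $J$.

Take a policy with worst-case group regret $rB_T$. By Corollary 1, we may assume $r=\mathcal O(1)$. Let $y_h$ be $J^{-2}$ plus the base group regret in cell $h$ divided by $B_T$.

*The delay.* Couple the base instance and an alternative by using the same seed and the same rewards, except on arm $m$ from round $\nu$ on. Let $Z$ count all plays of $m$ during $[\nu,\nu+s]$ in the base instance. For each such play, mark one source: the player itself if it is a source, and otherwise the first entry of its tuple.

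If a follower's tuple has no marked source, nobody in its upstream set plays $m$ during this interval, in either instance. That follower loses at least $\frac12$ in round $\nu+s$ of the alternative. There are at least $\sigma^q\big((1-Z/\sigma)^+\big)^q$ such followers, and this expression is convex and nonincreasing in $Z$.

Choose $m$ and an admissible $\nu$ in cell $h$ uniformly. Then $\mathbb EZ\le(s+1)p$ for $s<S$, where

$$p=\frac{2y_hB_T}{(M-1)D}=(1+o(1))\frac{Jy_h}{2B_T}.$$

Since $Sp\to\infty$, Jensen's inequality bounds the group regret after the change from below by

$$\frac{\sigma^q}2\sum_{s=1}^{S}\Big(\Big(1-\frac{sp}\sigma\Big)^+\Big)^q\ge\frac{\sigma^q}2\Big(\frac\sigma{(q+1)p}-1\Big)=(1-o(1))\frac{\Gamma B_T}{Jy_h}.$$

*The total.* Put $z_h=r+1/J-\sum_{h'<h}y_{h'}$. The base instance gives $z_J\ge0$. The alternatives in cell $h$ agree with the base instance before that cell, so they give

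$$z_h(z_h-z_{h+1})=z_hy_h\ge(1-o(1))\Gamma/J .$$

Up to scale, this is the recursion defining $c_n$. Backward induction yields $r+1/J=z_0\ge(1-o(1))c_J\sqrt{\Gamma/J}$. Letting $T\to\infty$ and then $J\to\infty$ gives $\liminf_TR_T^*(2,1)/B_T\ge\sqrt{2\Gamma}$. By (8), this is at least $(\sqrt2-\varepsilon)\kappa$ for large $q$. ∎
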